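# Spot-Checking Games with Informed Drivers: Worst-Case Loss and Application to the Flexibility of Inspection Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a spot-checking game, toll inspectors are placed at random on a network, and only the marginals of the placement matter. This is no longer true if drivers learn where some teams are. We determine what such information costs. In our model each team is reported to the drivers with probability $p$, an unreported team cannot be seen before entering its arc, and the fines of different teams add up. Enforcement is measured by the drivers' expected tolls, fines and detour costs. In the worst case over all networks and all $p$, the fraction of this quantity that the inspector can retain is exactly a Poisson isoperimetric constant of his set of feasible deployments. Up to a factor 4, this constant is the expected time, capped at 1, until a Poisson stream of calls saturates some control area. For $\gamma$ fully loaded teams, it is $1-\Theta(\gamma^{-1/2})$ if the teams can go anywhere, and $1/(\gamma+1)$ if each is tied to its own area. With $\gamma$ areas of unit load and at most $d$ areas per team, the best design retains $\Theta(\min(1,d\gamma^{-1/d}))$, with a sharp threshold at $d=\ln\gamma/\ln\ln\gamma$.

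**Keywords** Game Theory; Security Games; Inspection; Information Leakage; Process Flexibility

## 1 Introduction

The truck toll on German motorways is enforced by mobile teams of inspectors. To distribute such teams over a network, Borndörfer, Buwaya, Sagnol and Swarat [2] introduced *spot-checking* (SC) games. Drivers select a path before they leave, so payoffs depend on the random placement of the teams only through its marginals, and a Nash equilibrium can be computed by a compact linear program.

The two-layer networks of [2], however, let a driver stop paying in the middle of a trip. Suppose that a single team is placed uniformly on a motorway, and that the expected fine equals the toll. A driver who pays until she has passed the team, and evades afterwards, saves half of the toll and is never fined. Warning apps have a similar effect: a team that is reported in one place cannot be in another. In this article we ask *how much of the value of an SC game survives such inferences, and how this depends on the freedom to move teams between control areas*.

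Xu et al. [10] showed that marginals do not suffice in a security game in which the status of one target leaks to the attacker. They analyzed independent sampling for that model, and proposed maximum-entropy sampling; see also [11]. An inspectee who observes past inspections along a single sequence of periods appears in Dresher's game [5, 9]. In the transit model of Correa et al. [4], passengers may reroute after a fine, but inspections are independent and reveal nothing about each other.

Technically, the closest work is that of Aminian, Niazadeh and Nuti [1] on stationary contention resolution. They use product distributions conditioned on feasibility, as we do, and obtain Erlang's loss formula as the optimal constant for a cardinality constraint. Their guarantees concern one element at a time. A driver who chooses her route can seek out whichever area is exhausted, so we need spare capacity in all areas at once. This changes the answer. For teams tied to their own areas, the constant of [1] is $1/2$, whereas ours is $1/(\gamma+1)$.

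The model is described in Section 3. Each team is reported with probability $p$, several teams may work on one arc, and unreported teams cannot be seen in advance. We study the *burden* of tolls, fines and detours imposed on the drivers. Up to a constant, this is the objective of the Nash LP of [2], and it is the inspector's profit when no detour is made. Theorem 4.1 gives the exact fraction of the burden that can be retained, in the worst case over networks and $p$, for every finite down-closed set of deployments. For each fixed $p>0$, it gives this fraction within a factor $1/p$.

Our second main result, Theorem 5.1, identifies the fraction up to a factor 4 with an expected saturation time, capped at 1. In Section 6 we apply it to teams that may each serve $d$ out of $\gamma$ areas of unit load. In manufacturing, bounded flexibility is almost as good as full flexibility [3, 6]. Here it is not: the worst-case fraction tends to 0 for every design with $d\le\ln\gamma/\ln\ln\gamma$, while $d\ge(1+\varepsilon)\ln\gamma/\ln\ln\gamma$ is enough to make it tend to 1.

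## 2 Preliminaries and Notation

We recall the SC games of [2], in the MAXPROFIT setting. There is a directed graph $G=(V,E)$, and Player $k$ represents $x_k$ drivers who choose from the set $\mathcal P_k$ of paths between two given vertices. Arc $e$ has a cost $w_e$, which includes a toll $\beta_e\in[0,w_e]$, and an expected fine $\sigma_e\ge0$ per team present. Let $q_e$ be the expected number of teams on $e$. A driver on path $P$ loses $w(P)+\sum_{e\in P}\sigma_eq_e$, and the inspector earns $\beta(P)+\sum_{e\in P}\sigma_eq_e$. In a two-layer network every road has a pay arc ($\sigma_e=0$) and an evasion arc ($\beta_e=0$).

We write $\operatorname{spl}_k(\mathbf z)$ for the length of a shortest path of $\mathcal P_k$ under the weights $\mathbf z$, and $\circ$ for the elementwise product. Without tolls and controls, a trip would cost $\operatorname{spl}_k(\mathbf w-\boldsymbol\beta)$. We put $\kappa_k(P):=w(P)-\operatorname{spl}_k(\mathbf w-\boldsymbol\beta)\ge0$, and define the *burden* by
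$$U_k(\mathbf q):=\min_{P\in\mathcal P_k}\Big(\kappa_k(P)+\sum_{e\in P}\sigma_eq_e\Big),\qquad U(\mathbf q):=\sum_kx_kU_k(\mathbf q).$$
The inspector's Nash strategies are the maximizers of $U$ [2, Section 5.1]. In the instances tabulated in [2], his profit from a Nash strategy, with ties broken in his favor, is at least 95% of its burden.

**Notation** The unit vectors of $\mathbb N^m$ are $\delta_1,\dots,\delta_m$. For $n\in\mathbb N^m$ we write $n(I)=\sum_{i\in I}n_i$ and $|n|=\sum_in_i$. The *interior* of $F\subseteq\mathbb N^m$ is
$$F^\circ:=\{n\in F:\ n+\delta_i\in F\text{ for all }i\}.$$
For a positive vector $\mathbf a$, let $\pi_{\mathbf a}$ be the law of independent Poisson variables with means $a_1,\dots,a_m$. It satisfies
$$(n_i+1)\,\pi_{\mathbf a}(n+\delta_i)=a_i\,\pi_{\mathbf a}(n).\tag{1}$$
Erlang's loss formula is $B(\gamma,A):=\frac{A^\gamma/\gamma!}{\sum_{j=0}^{\gamma}A^j/j!}$.

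## 3 Spot-Checking Games with Informed Drivers

**Inspector's strategy** The set $E_c$ of arcs with $\sigma_e>0$ is partitioned into *control areas* $E_1,\dots,E_m$. A *placement* $X\in\mathbb N^{E_c}$ gives the number of teams on each arc, and its *deployment* $n(X)\in\mathbb N^m$ gives the number in each area. The feasible deployments form a finite, down-closed set $\mathcal N\subset\mathbb N^m$ that contains every $\delta_i$. The inspector commits to a distribution $\mu$ on the placements with $n(X)\in\mathcal N$.

For example, $\gamma$ *pooled* teams have $\mathcal N=\{n:|n|\le\gamma\}$, and *dedicated* teams have $\mathcal N=\{0,1\}^m$. Intermediate cases arise when the teams start from several depots.

The *loads* of a marginal strategy $\mathbf q$ are $a_i=\sum_{e\in E_i}q_e$. We assume that they are positive, since an area with zero load can be left uncontrolled.

**Drivers' information** Each team is reported to the drivers independently with probability $p\in[0,1)$. Thus $X=X^r+X^h$, where $X^r$ counts the reported teams and $X^h$ the hidden ones. A reported team catches nobody. A hidden team on $e$ costs a driver on this arc $\sigma_e/(1-p)$, so the fines on a path $P$ are
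$$\Phi(P):=\frac1{1-p}\sum_{e\in P\cap E_c}\sigma_eX^h_e.$$
With this normalization, a driver who ignores all information faces exactly the SC game with $\mathbf q=\mathbb EX$.

**Definition 3.1.** An *informed strategy* of Player $k$ is a map $R:\mathbb N^{E_c}\times\mathbb N^{E_c}\to\mathcal P_k$ such that, for every $e\in E_c$, the indicator of $e\in R(X^r,X^h)$ does not depend on the coordinate $X^h_e$. Players may randomize over such maps.

This covers a driver who reads the reports, sees the teams on each road that she drives, revises her route and her payments at every junction, and never drives a road twice. Indeed, two placements that differ only in $X_e^h$ give her the same history until she enters that road. She may also be told everything about the roads that she can no longer use.

**Retention** The burden on informed drivers is
$$U_k^p(\mu):=\min_R\ \mathbb E_\mu[\kappa_k(R)+\Phi(R)],\qquad U^p(\mu):=\sum_kx_kU^p_k(\mu).$$

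**Definition 3.2.** The *retention* $\rho_p(\mathcal N,\mathbf a)$ is the infimum of $\max_\mu U^p(\mu)/U(\mathbf q)$, over all SC games with $m$ control areas and all $\mathbf q\ge0$ with loads $\mathbf a$ and $U(\mathbf q)>0$.

*Remark 3.3.* As in [2], a driver can be fined several times. Unlike the basic strategy set of [2], we also allow several teams on one arc. This matters: otherwise a report would certify that its arc is safe.

## 4 The Retention of a Set of Deployments

The answer to our question is the isoperimetric constant
$$c(\mathcal N,\mathbf a):=\max_{\emptyset\ne F\subseteq\mathcal N}\frac{\pi_{\mathbf a}(F^\circ)}{\pi_{\mathbf a}(F)}.$$

**Theorem 4.1.** *We have $\rho_p(\mathcal N,\mathbf a)\ge c(\mathcal N,\mathbf a)$ for $0\le p<1$, and $\rho_p(\mathcal N,\mathbf a)\le c(\mathcal N,\mathbf a)/p$ for $0<p<1$. In particular,*
$$\inf_{0\le p<1}\rho_p(\mathcal N,\mathbf a)=c(\mathcal N,\mathbf a).$$

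The two bounds are proved in Sections 4.1 and 4.2. We write $c$ and $\pi$ when the arguments are clear.

### 4.1 A guarantee for every network

Let $Y_e$, $e\in E_c$, be independent Poisson variables with means $q_e$. For $F\subseteq\mathcal N$ with $F^\circ\neq\emptyset$, let $\mu_F$ be the law of $Y$ conditioned on $n(Y)\in F$, and put $c_F:=\pi(F^\circ)/\pi(F)$. This strategy does not depend on $p$.

**Proposition 4.2.** *For every informed strategy $R$ of Player $k$, there is a distribution $\varphi$ on $\mathcal P_k$ such that, for all $\kappa:\mathcal P_k\to\mathbb R_+$,*
$$\mathbb E_{\mu_F}[\kappa(R)+\Phi(R)]\ \ge\ c_F\sum_{P\in\mathcal P_k}\varphi(P)\Big(\kappa(P)+\sum_{e\in P}\sigma_eq_e\Big).\tag{2}$$
*In particular, $U^p_k(\mu_F)\ge c_F\,U_k(\mathbf q)$.*

*Proof.* Split $Y$ into reported and hidden teams before conditioning. All the variables $Y^r_e$ and $Y^h_e$ are then independent and Poisson, and $Y^h_e$ has mean $(1-p)q_e$. Write $R=R(Y^r,Y^h)$ and $n=n(Y)$, and note that $n$ has law $\pi$.

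Let $e\in E_i$. By (1), a Poisson variable $Z$ satisfies $\mathbb E[Zf(Z)]=\mathbb E[Z]\,\mathbb E[f(Z+1)]$. We apply this to $Y_e^h$, with the other variables fixed. Increasing $Y^h_e$ does not affect whether $e\in R$, so
$$\frac{\mathbb E\big[Y^h_e\,\mathbf 1\{e\in R,\ n\in F\}\big]}{1-p}=q_e\,\mathbb P(e\in R,\ n+\delta_i\in F)\ \ge\ q_e\,\mathbb P(e\in R,\ n\in F^\circ).$$
Multiply by $\sigma_e$ and sum over $e$. Since $\kappa\ge0$ and $F^\circ\subseteq F$, we obtain
$$\mathbb E\big[(\kappa(R)+\Phi(R))\mathbf 1\{n\in F\}\big]\ge\mathbb E\Big[\Big(\kappa(R)+\sum_{e\in R}\sigma_eq_e\Big)\mathbf 1\{n\in F^\circ\}\Big].$$
Dividing by $\pi(F)$ gives (2), where $\varphi$ is the law of $R$ given $n\in F^\circ$. The last claim follows with $\kappa=\kappa_k$. $\square$

Choosing the best $F$ proves the lower bound of Theorem 4.1.

### 4.2 A worst-case network

Consider one driver and $m$ parallel roads with the same basic cost. Each road has a pay arc with toll 1. The evasion arc of road $i$ forms the area $E_i$, and has $\sigma_e=1/a_i$ and $q_e=a_i$. No path is a detour, so burden and profit coincide, and $U(\mathbf q)=1$ is the largest possible profit.

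A *rule* $\xi$ assigns to every $r\in\mathcal N$ a probability vector $(\xi_0(r),\dots,\xi_m(r))$. If the reported teams have deployment $r$, the driver pays with probability $\xi_0(r)$ and evades on road $i$ with probability $\xi_i(r)$. For $n\in\mathcal N$ define
$$L_\xi(n):=\xi_0(n)+\sum_{i:\,n_i\ge1}\frac{n_i}{a_i}\,\xi_i(n-\delta_i).$$

**Lemma 4.3.** *Let $g$ range over the nonnegative functions that vanish outside $\mathcal N$ and satisfy $\sum_n\pi(n)g(n)=1$. Then*
$$\min_\xi\max_{n\in\mathcal N}L_\xi(n)=\max_g\sum_{n\in\mathcal N}\pi(n)\min\{g(n),g(n+\delta_1),\dots,g(n+\delta_m)\}=c.$$

*Proof.* The products $\pi g$ are the probability distributions on $\mathcal N$. By (1),
$$\sum_{n\in\mathcal N}\pi(n)g(n)L_\xi(n)=\sum_{n\in\mathcal N}\pi(n)\Big(\xi_0(n)g(n)+\sum_{i=1}^m\xi_i(n)g(n+\delta_i)\Big),$$
so the first equality is the minimax theorem. For the second, let $F_t=\{n:g(n)>t\}$ for $t\ge0$. The minimum in the statement exceeds $t$ if and only if $n\in F_t^\circ$. Hence the sum equals
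$$\int_0^\infty\pi(F_t^\circ)\,dt\le c\int_0^\infty\pi(F_t)\,dt=c.$$
Equality holds for $g=\mathbf 1_F/\pi(F)$ with an optimal $F$. $\square$

*Proof of the upper bound of Theorem 4.1.* Let the driver use an optimal rule $\xi$, and fix a placement with deployment $n$. The reported deployment $r$ has independent coordinates $r_i\sim\operatorname{Bin}(n_i,p)$, and it lies in $\mathcal N$. Its law satisfies
$$\frac{n_i-r_i}{1-p}\,\mathbb P(r)=\frac{r_i+1}{p}\,\mathbb P(r+\delta_i).$$
Therefore her expected burden is
$$\mathbb E\Big[\xi_0(r)+\sum_i\frac{n_i-r_i}{(1-p)a_i}\,\xi_i(r)\Big]=\mathbb E\Big[\xi_0(r)+\frac1p\sum_{i:\,r_i\ge1}\frac{r_i}{a_i}\,\xi_i(r-\delta_i)\Big]\le\frac{\mathbb E L_\xi(r)}p\le\frac cp.$$
This holds for every placement, and hence for every $\mu$. $\square$

*Remark 4.4.* Taking $\kappa(P)=\beta(P)$ in (2) shows that $\mu_F$ earns at least $c_F\sum_kx_k\operatorname{spl}_k(\boldsymbol\beta+\boldsymbol\sigma\circ\mathbf q)$, whatever the informed drivers do. The sum is the profit that $\mathbf q$ guarantees in the SC game, and it equals 1 in the network above. So Theorem 4.1 also holds with the guaranteed profit in place of the burden. We do not claim it for the strong Stackelberg payoff in networks with detours, which can depend on exact ties.

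### 4.3 Pooled and dedicated teams

**Corollary 4.5.** *Assume that $|n|\le\gamma$ for all $n\in\mathcal N$, and let $A=\sum_ia_i$. Then*
$$\frac1{1+A}\le c(\mathcal N,\mathbf a)\le1-B(\gamma,A).$$
*The lower bound is attained by dedicated teams, and the upper bound by $\gamma$ pooled teams.*

*Proof.* The set $F=\{0,\delta_1,\dots,\delta_m\}$ gives the lower bound. It is optimal for dedicated teams, because then $\mathcal N^\circ=\{0\}$. For pooled teams, $F=\mathcal N$ gives $c_F=1-B(\gamma,A)$.

For the upper bound, first let $m=1$. Every maximal interval $[j,l]$ of $F$ loses its top element in $F^\circ$, and $\pi(l)/\pi([j,l])\ge B(l,A)\ge B(\gamma,A)$. The last step holds because $1/B(l,A)=\sum_{t=0}^l l!/((l-t)!\,A^t)$ increases with $l$.

For general $m$, let $\xi'$ be an optimal rule for $\{0,\dots,\gamma\}$ with load $A$. Put $\xi_0(n)=\xi'_0(|n|)$ and $\xi_i(n)=\frac{a_i}A\xi'_1(|n|)$. Then $L_\xi(n)=L_{\xi'}(|n|)$, and Lemma 4.3 applies. $\square$

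The pooled constant is the one found in [1], and the strategy is simple. Draw the number of teams on duty from the Poisson law with mean $A$, conditioned to be at most $\gamma$. Then send each of them independently to arc $e$ with probability $q_e/A$. Table 1 compares the two extremes.

| $\gamma$ | 1 | 2 | 5 | 10 | 50 | 300 |
|---|---|---|---|---|---|---|
| pooled | 50.0% | 60.0% | 71.5% | 78.5% | 89.5% | 95.5% |
| dedicated | 50.0% | 33.3% | 16.7% | 9.1% | 2.0% | 0.3% |

Table 1: The constant $c$ for $\gamma$ fully loaded teams ($A=\gamma$).

Pooled teams lose at most $B(\gamma,\gamma)\sim2/\sqrt{2\pi\gamma}$. Asymptotically, half of this loss can be caused by drivers who merely count the teams that they pass. The proof is a recursion of the kind used for Dresher's game [5, 9].

**Proposition 4.6.** *For one area with load $\gamma$, $\mathcal N=\{0,\dots,\gamma\}$ and every $p\in[0,1)$,*
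$$1-\rho_p\ \ge\ \mathrm e^{-\gamma}\gamma^\gamma/\gamma!\ \sim\ 1/\sqrt{2\pi\gamma}.$$

*Proof.* Take a motorway of $M\ge\gamma$ sections, with free switching between paying and evading. Each section has toll $q=\gamma/M$, fine $\sigma_e=1$ and marginal $q$, so $U(\mathbf q)=\gamma$. Let $Z_j\sim\operatorname{Bin}(j,q)$ and $v(j,l)=\mathbb E\min(Z_j,l)$.

A driver who has $j$ sections left and has passed $\gamma-l$ teams evades on the next section with probability $z=\mathbb P(Z_{j-1}\ge l)$. If that section holds $t\le l$ teams, then $v(j-1,l)-v(j-1,l-t)\ge tz$, and so
$$(1-z)q+zt+v(j-1,l-t)\le(1-z)q+v(j-1,l)=v(j,l).$$
By induction, her expected burden is at most $v(M,\gamma)$ for every placement. As $M\to\infty$, this tends to $\mathbb E\min(Z,\gamma)=\gamma(1-\mathrm e^{-\gamma}\gamma^\gamma/\gamma!)$, where $Z$ is Poisson with mean $\gamma$. $\square$

## 5 The Saturation Time

The constant $c$ is a maximum over the subsets of $\mathcal N$, which may itself be exponentially large. We now relate it to a quantity that is easy to simulate.

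Imagine that calls for a team arrive in the areas as independent Poisson processes with rates $a_i$, and that each call occupies a team forever. Let $W_t\in\mathbb N^m$ count the calls up to time $t$. The *saturation time* is the first moment at which some area could not be given another team:
$$T:=\inf\{t\ge0:\ W_t\notin\mathcal N^\circ\},\qquad\tau:=\mathbb ET.$$
The set $\mathcal N^\circ$ is finite, down-closed and contains $0$. Hence $0<\tau<\infty$ and $\mathbb P(T>\lambda)=\pi_{\lambda\mathbf a}(\mathcal N^\circ)$.

**Theorem 5.1.** *For all $\lambda\in(0,1]$,*
$$\lambda\,\mathbb P(T>\lambda)\le c(\mathcal N,\mathbf a)\le\tau.$$
*Moreover, $\frac14\min(1,\tau)\le c(\mathcal N,\mathbf a)\le\min(1,\tau)$.*

*Proof.* For the first inequality, take $g(n)$ proportional to $\lambda^{|n|}$ on $\mathcal N$ in Lemma 4.3. For $n\in\mathcal N^\circ$ the minimum equals $\lambda g(n)$, so
$$c\ge\lambda\,\frac{\pi_{\lambda\mathbf a}(\mathcal N^\circ)}{\pi_{\lambda\mathbf a}(\mathcal N)}\ge\lambda\,\mathbb P(T>\lambda).$$

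For the second, we construct a rule $\xi$ with $L_\xi\le\tau$. Let $h(n)$ be the expected time until $n+W_t$ is outside $\mathcal N^\circ$. Then $h(0)=\tau$, and $h$ is nonnegative and nonincreasing. Put
$$y_i(n):=a_i\big(h(n)-h(n+\delta_i)\big)\ge0.$$
For $n\in\mathcal N^\circ$, conditioning on the first call gives $(\sum_ia_i)h(n)=1+\sum_ia_ih(n+\delta_i)$, that is, $\sum_iy_i(n)=1$.

Let $n[s]$ denote a random vector with independent coordinates $\operatorname{Bin}(n_i,s)$. Our driver never pays, and she chooses a road as follows.

- If $r\in\mathcal N^\circ$, she uses $\xi_i(r)=\int_0^1\mathbb E\,y_i(r[s])\,ds$. These numbers sum to 1, because $r[s]\in\mathcal N^\circ$.
- If $r\in\mathcal N\setminus\mathcal N^\circ$, she takes a road $j$ with $r+\delta_j\notin\mathcal N$.

Fix $n\in\mathcal N$ and $i$ with $n_i\ge1$. If $r=n-\delta_i$ falls under the second case, then $j\ne i$, so $\xi_i(r)=0$. In both cases, therefore,
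$$\xi_i(n-\delta_i)\le\int_0^1\mathbb E\,y_i\big((n-\delta_i)[s]\big)\,ds.$$
Now $n[s]$ is obtained by keeping each of the $|n|$ teams with probability $s$. The expectation of $h$ is multilinear in these $|n|$ probabilities, and the partial derivative for a team of area $i$ is $-\mathbb E\,y_i((n-\delta_i)[s])/a_i$. Hence
$$L_\xi(n)\le\int_0^1\sum_{i:\,n_i\ge1}\frac{n_i}{a_i}\,\mathbb E\,y_i\big((n-\delta_i)[s]\big)\,ds=-\int_0^1\frac d{ds}\mathbb E\,h(n[s])\,ds=h(0)-h(n)\le\tau.$$
By Lemma 4.3, $c\le\tau$. Clearly also $c\le1$.

Finally, the Markov property and $h\le\tau$ give, for all $\lambda>0$,
$$\tau\le\lambda+\mathbb P(T>\lambda)\,\tau.\tag{3}$$
For $\lambda=\frac12\min(1,\tau)$ this yields $\mathbb P(T>\lambda)\ge\frac12$, and the first inequality gives $c\ge\frac14\min(1,\tau)$. $\square$

The averaging over $s$ is the device behind Owen's diagonal formula for the Shapley value [7].

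*Remark 5.2.* The fraction $\frac14\min(1,\tau)$ is achieved by a simple procedure. With $\lambda=\frac12\min(1,\tau)$, put a Poisson number of teams with mean $\lambda q_e$ on every arc, and draw again if the result is infeasible. At most two draws are needed on average. The guarantee follows from Proposition 4.2, applied to $\lambda\mathbf q$ and $F=\mathcal N$, since $U_k(\lambda\mathbf q)\ge\lambda U_k(\mathbf q)$.

## 6 Teams with Limited Flexibility

In this section there are $\gamma$ teams and $m=\gamma$ areas, all with load 1. A *design of flexibility $d$* permits each team to work in at most $d$ areas, and permits at least one team in each area. Its set $\mathcal N$ consists of the deployments that can be staffed by distinct permitted teams. In an SC game, dedicated teams ($d=1$) can already realize every $\mathbf q$ with these loads. Any benefit of flexibility is thus due to the drivers' information.

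Let $N(I)$ be the set of teams permitted in some area of $I$. By Hall's theorem,
$$n\in\mathcal N^\circ\iff n(I)<|N(I)|\ \text{ for all }I\ne\emptyset.\tag{4}$$
Let $c^*(\gamma,d)$ be the largest value of $c(\mathcal N,\mathbf 1)$ over all designs of flexibility $d$, and put
$$\lambda^*(\gamma,d):=\min\Big(1,\ \frac d{\mathrm e}\,\gamma^{-1/d}\Big).$$

**Theorem 6.1.** *For $1\le d\le\gamma$, the ratio $c^*(\gamma,d)/\lambda^*(\gamma,d)$ lies between two positive absolute constants. It tends to 1 as $d\to\infty$, uniformly in $\gamma\ge d$.*

*Proof.* The lower bounds use random designs and are proved in Appendix A. For the upper bounds, take any design. At most $\gamma d/(d+1)$ areas have more than $d$ permitted teams, so at least $\gamma/(d+1)$ areas have at most $d$. Such an area is saturated by $d$ calls. For $\lambda\le1$, it receives $d$ calls by time $\lambda$ with probability at least $\lambda^d/(\mathrm e\,d!)$. By independence,
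$$\mathbb P(T>\lambda)\le\exp\Big(-\frac{\gamma\lambda^d}{\mathrm e\,(d+1)!}\Big).$$
Let $\lambda=(\mathrm e\,d\,(d+1)!/\gamma)^{1/d}$. If $\lambda\le1$, then Theorem 5.1 and (3) give $c\le\lambda/(1-\mathrm e^{-d})$. If $\lambda>1$, this bound is trivial. Together with $c\le1$, we obtain $c\le K_d\lambda^*$, where
$$K_d=\frac{\mathrm e}{d}\cdot\frac{(\mathrm e\,d\,(d+1)!)^{1/d}}{1-\mathrm e^{-d}}\ge1.$$
By Stirling's formula, $K_d\to1$. $\square$

**Corollary 6.2.** *Let $\gamma\to\infty$ and fix $\varepsilon>0$. Then $c^*(\gamma,d)\to0$ if $d\le\ln\gamma/\ln\ln\gamma$, and $c^*(\gamma,d)\to1$ if $d\ge(1+\varepsilon)\ln\gamma/\ln\ln\gamma$.*

*Proof.* The function $d\gamma^{-1/d}$ increases with $d$. At $d=C\ln\gamma/\ln\ln\gamma$ it equals $C(\ln\gamma)^{1-1/C}/\ln\ln\gamma$, which tends to 0 for $C=1$ and to $\infty$ for $C>1$. $\square$

In practice a team can only serve areas near its depot. In the *ring design*, the areas are the elements of $\mathbb Z_\gamma$, and team $j$ is permitted in $j,\dots,j+d-1$. The flexibility must then be of order $\ln\gamma$, and the transition is gradual. The proof is in Appendix B.

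**Proposition 6.3.** *For the ring design, if $\gamma\to\infty$ and $(\ln\gamma)/d\to\eta\in(0,\infty)$, then*
$$c(\mathcal N,\mathbf 1)\to\frac{\eta}{\mathrm e^\eta-1}.$$

*Remark 6.4.* The worst-case network offers a route through every area. If the paths of Player $k$ meet only the areas in a set $I$, the proof of Proposition 4.2 works with $\{n\in F:n+\delta_i\in F\ \forall i\in I\}$ in place of $F^\circ$. Suppose that the teams are dedicated and that $|I|\le j$ for all players. The procedure of Remark 5.2, run with $\lambda=1/j$, then retains at least $\lambda(1+\lambda)^{-j}\ge1/(\mathrm ej)$, whatever the value of $\gamma$.

## 7 Conclusion and Perspectives

We have determined the worst-case fraction of the burden, and of the guaranteed profit, that an inspector retains against informed drivers. The marginals computed in [2] remain useful, as the intensities of a conditioned Poisson placement. With many pooled teams little is lost. With teams tied to their own areas almost everything can be lost, for any fixed positive reporting probability.

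Two questions remain. For fixed $p>0$ our bounds differ by a factor $1/p$, and for $p=0$ we have an upper bound only in the setting of Proposition 4.6. It would be interesting to know the exact retention when drivers rely on their own eyes alone. We have also considered a single time window. If a trip spans several windows of the duty graph of [2], a sighting reveals where a team can go next, and our model would have to be extended.

## References

[1] M.R. Aminian, R. Niazadeh, and P. Nuti, Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation, arXiv:2603.21532, 2026.

[2] R. Borndörfer, J. Buwaya, G. Sagnol, and E. Swarat, Network spot-checking games: Theory and application to toll enforcing in transportation networks, Networks 65 (2015), 312–328.

[3] X. Chen, J. Zhang, and Y. Zhou, Optimal sparse designs for process flexibility via probabilistic expanders, Oper Res 63 (2015), 1159–1176.

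[4] J.R. Correa, T. Harks, V.J.C. Kreuzen, and J. Matuschke, Fare evasion in transit networks, Oper Res 65 (2017), 165–183.

[5] M. Dresher, A sampling inspection problem in arms control agreements: A game-theoretic analysis, Memorandum RM-2972-ARPA, RAND Corporation, 1962.

[6] W.C. Jordan and S.C. Graves, Principles on the benefits of manufacturing process flexibility, Manage Sci 41 (1995), 577–594.

[7] G. Owen, Multilinear extensions of games, Manage Sci 18 (1972), 64–79.

[8] J.N. Tsitsiklis and K. Xu, Flexible queueing architectures, Oper Res 65 (2017), 1398–1413.

[9] B. von Stengel, Recursive inspection games, Math Oper Res 41 (2016), 935–952.

[10] H. Xu, A.X. Jiang, A. Sinha, Z. Rabinovich, S. Dughmi, and M. Tambe, Security games with information leakage: Modeling and computation, Proc IJCAI 2015; arXiv:1504.06058.

[11] H. Xu, M. Tambe, S. Dughmi, and V.L. Noronha, Mitigating the curse of correlation in security games by entropy maximization, arXiv:1703.03912, 2017.

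## A Random designs

We prove the lower bounds of Theorem 6.1. As in [3, 8], the designs are expanders.

Take $d$ independent, uniformly random bijections from the areas to the teams, and permit a team in area $i$ if one of them maps $i$ to it. This design has flexibility $d$. Fix $\lambda\in(0,1]$, let $W$ be independent of the design, and call a nonempty set $I$ of areas *bad* if $W_\lambda(I)\ge|N(I)|$. If a bad set exists with probability at most $\varepsilon$, then by (4) some design has $\mathbb P(T>\lambda)\ge1-\varepsilon$. Theorem 5.1 then gives $c^*\ge(1-\varepsilon)\lambda$.

**Counting bad sets** Consider the sets with $|I|=s$ and $|N(I)|=t$. Put $x=t/s\in[1,d]$ and $z=t/\gamma\in[1/\gamma,1]$. We use three estimates:

- There are $\binom\gamma s\le(\mathrm ex/z)^s$ sets $I$ of size $s$.
- For each of them, $\mathbb P(|N(I)|=t)\le\binom\gamma tz^{sd}\le(\mathrm e^xz^{d-x})^s$.
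- We have $\mathbb P(W_\lambda(I)\ge t)\le(\lambda s)^t/t!\le(\mathrm e\lambda/x)^{xs}$.

An upper bound on a probability remains valid after taking its $d$-th root. We use the second estimate once with this root and once without it. The expected number of bad sets of type $(s,t)$ is then at most $\min(\omega_1,\omega_2)^s$, where
$$\omega_1=\mathrm e^2d\Big(\frac{\mathrm e\lambda\gamma^{1/d}}x\Big)^x,\qquad\omega_2=\mathrm e^4d\,z^{d-x-1}.$$
For $\omega_1$ we used $z^{-x/d}\le\gamma^{x/d}$. For $\omega_2$ we used $(\mathrm e^2\lambda/x)^x\le\mathrm e^{\mathrm e}<\mathrm e^3$.

For each $s$ there are at most $ds$ values of $t$. So if $\min(\omega_1,\omega_2)\le\omega<1$ on some collection of types, the probability of a bad set of one of these types is at most
$$\sum_{s\ge1}ds\,\omega^s=\frac{d\omega}{(1-\omega)^2}.\tag{5}$$

**Large $d$** Fix $\varepsilon\in(0,\frac12)$, let $d\ge1/\varepsilon$, and put $\lambda=(1-2\varepsilon)\lambda^*$. We distinguish three cases.

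- A bad set with $z>1-\varepsilon$ requires $|W_\lambda|>(1-\varepsilon)\gamma$. By Chebyshev's inequality, this has probability at most $1/(\varepsilon^2\gamma)\le1/(\varepsilon^2d)$.
- If $x\ge(1-\varepsilon)d$, then $\omega_1\le\mathrm e^2d\big(\frac{1-2\varepsilon}{1-\varepsilon}\big)^{(1-\varepsilon)d}$, because $\mathrm e\lambda\gamma^{1/d}\le(1-2\varepsilon)d$.
- If $z\le1-\varepsilon$ and $x<(1-\varepsilon)d$, then $\omega_2\le\mathrm e^4d\,(1-\varepsilon)^{\varepsilon d-1}$.

The last two bounds are exponentially small in $d$ and do not depend on $\gamma$. By (5), there is $d_0(\varepsilon)$ such that a bad set exists with probability at most $\varepsilon$ whenever $\gamma\ge d\ge d_0(\varepsilon)$. In that case $c^*\ge(1-\varepsilon)(1-2\varepsilon)\lambda^*$.

**Small $d$** For any $d$, put $\lambda=\gamma^{-1/d}/(8\mathrm e^3d^2)$. Since $x\ge1$, we have $\omega_1\le1/(8d)$ for all types, and (5) is less than $\frac12$. Hence $c^*\ge\lambda/2\ge\lambda^*/(16\mathrm e^2d^3)$. Using this for $d<d_0(\frac14)$, and the previous bound otherwise, gives an absolute constant. $\square$

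## B Ring designs

*Proof of Proposition 6.3.* For $\zeta>0$ put $\lambda(\zeta)=\zeta/(\mathrm e^\zeta-1)\in(0,1)$. By continuity, it suffices to show that $\liminf c\ge\lambda(\zeta)$ for $\zeta>\eta$, and that $\limsup c\le\lambda(\zeta)$ for $\zeta<\eta$. We write $\lambda=\lambda(\zeta)$.

Let $\zeta>\eta$, and suppose that $T\le\lambda$. By (4), $W_\lambda(I)\ge|N(I)|$ for some $I\ne\emptyset$. If $N(I)$ contains all teams, then $|W_\lambda|\ge\gamma$, an event whose probability tends to 0. Otherwise, split $N(I)$ into maximal cyclic intervals. Each set $N(\{i\})$ with $i\in I$ lies in one of them, and an interval of $s+d-1$ teams contains $N(\{i\})$ for exactly $s$ consecutive areas $i$. So for some $s\ge1$, a run of $s$ consecutive areas has received at least $s+d-1$ calls.

Fix the first area of the run, and let $S_s$ be the number of calls in the $s$ areas starting there. Since $\lambda(\mathrm e^\zeta-1)=\zeta$, the sequence $\exp(\zeta(S_s-s))$, $0\le s\le\gamma$, is a martingale with mean 1. By Doob's inequality, it reaches $\mathrm e^{\zeta(d-1)}$ with probability at most $\mathrm e^{-\zeta(d-1)}$. As $\gamma\,\mathrm e^{-\zeta(d-1)}\to0$, we get $\mathbb P(T>\lambda)\to1$, and Theorem 5.1 gives $\liminf c\ge\lambda$.

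Now let $\zeta<\eta$. Note that $\lambda\mathrm e^\zeta=\zeta/(1-\mathrm e^{-\zeta})>1$. Put $s=\lceil d/(\lambda\mathrm e^\zeta-1)\rceil$ and $t=s+d-1$, so that $t/(\lambda s)\to\mathrm e^\zeta$. A run of $s$ areas has at most $t$ permitted teams, so $T\le\lambda$ if it receives $t$ calls by time $\lambda$. By Stirling's formula, the probability of exactly $t$ calls is
$$\exp\Big(t-\lambda s-t\ln\frac t{\lambda s}+o(d)\Big)=\exp\big(\zeta s-\zeta t+o(d)\big)=\mathrm e^{-\zeta d+o(d)}.$$
There are $\lfloor\gamma/s\rfloor=\mathrm e^{\eta d+o(d)}$ disjoint runs, and they receive their calls independently. Hence $\mathbb P(T>\lambda)\to0$. By (3) and Theorem 5.1, $\limsup c\le\limsup\tau\le\lambda$. $\square$
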